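# How Fast Can One Learn by Small Steps?

Claude

*Autonomous unpublished manuscript*

## The Regret Frontier of Rules that Move Between Neighboring States

**Abstract**

An individual chooses again and again between two actions with unknown bounded payoffs. His rule treats the actions symmetrically and is not tuned to his discount factor. It is an automaton whose states lie on a line, with transitions only between neighbors. Let $T$ be the effective horizon. We determine for which $0<a\le b<1$ such a rule can have regret at most $T^{a+o(1)}$ in each fixed decision and at most $T^{b+o(1)}$ in the worst case. Besides the classical requirement $b\ge 1/2$, the condition is $b\ge 1/(1+a)$ for Schlag's linear reinforcement rules. It becomes $b\ge 1-a$ when choice probabilities need not be monotone in the state, and $b\ge(1-2a)/(1-a)$ when transitions may also depend arbitrarily on payoffs. So no such rule combines logarithmic regret in each decision with a worst-case exponent below one, although unrestricted rules achieve $\log T$ and $\sqrt T$ together.

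**Keywords:** reinforcement, automata, regret, ex-ante improving, two-armed bandit.

**JEL classification:** D81, D83.

## 1 Introduction

A common model of boundedly rational learning gives the individual a single level of confidence, which moves up or down by one step in response to payoffs. Such rules go back to Tsetlin (1961). Schlag (2001) studies a class of them, the *linear reinforcement rules*, and shows that some with countably many states are *maximizing*: in every decision they eventually choose the better of two actions. An infinitely patient individual thus loses nothing by being simple. This leaves open how much is lost by an individual who is merely very patient.

Loss is usually measured by regret over a horizon $T$, either in each fixed decision or in the decision that is worst for that horizon. The best possible orders are $\log T$ (Lai and Robbins, 1985) and $\sqrt T$ (Vogel, 1960). For unrestricted rules the two goals are compatible, even when the horizon is unknown (Garivier et al., 2022).

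We show that the two goals conflict when memory is a line, and we find the exact trade-off between their exponents. Throughout there are two actions, rules are symmetric in the actions, and one rule serves for all discount factors. Suppose regret has exponent $a$ in each decision and exponent $b$ in the worst case, where $0<a\le b$ and $1/2\le b<1$.

| Rules with moves between neighbors | Attainable if and only if | Smallest $b$ |
|---|---|---|
| Linear reinforcement rules | $b\ge 1/(1+a)$ | $(\sqrt5-1)/2$ |
| Linear transitions, any choice probabilities | $b\ge 1-a$ | $1/2$, at $a=1/2$ |
| Any transitions, any choice probabilities | $b\ge (1-2a)/(1-a)$ | $1/2$, from $a=1/3$ on |

The first row shows how far Schlag's maximizing rule can be improved within his class. Its frontier is attained by rules that are also *ex-ante improving*, so this requirement of his has no cost in the exponents. The second row contains a linear rule without a clock whose worst-case regret is $O(\sqrt T)$ for all $T$. The third row shows that the conflict survives when linearity and monotonicity are both given up.

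The reason for the conflict is as follows. A rule on a line can store evidence about the less favored action only in its position. Roughly, each position that responds to this action costs one use of the action on the way up. Low regret in a fixed decision therefore leaves few such positions within reach, and few positions cannot detect a small payoff difference. The main difficulty is that the rule may have any drift when the actions are equally good. A small change in payoffs may also activate transitions that were hardly used before.

Section two describes the setting and Section three states the frontier. Section four constructs the rules that attain it. Section five proves the lower bounds. Section six concludes, and the appendix contains the construction for the third row.

## 2 The Setting

A *decision* $D$ consists of two payoff distributions on $[0,1]$ with means $\pi_1,\pi_2\in(0,1)$.[^1] Write $\Delta=\pi_1-\pi_2$. In each round the individual chooses an action and observes only its payoff, which is drawn independently of the past.

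[^1]: Schlag uses the open interval. Our lower bounds use only the payoffs $0$ and $1$. Replacing these by $1/4$ and $3/4$ changes only the constants.

A *ladder rule* has one of two state spaces. Either the states are the integers and the rule starts in $0$, or they are the nonzero integers, $-1$ and $1$ are neighbors, and the rule starts in each of these two with probability $1/2$. In state $i$ action one is chosen with probability $\tau_i$. After action one yields payoff $y$, the state moves one step up with probability $f^+(i,1,y)$, one step down with probability $f^-(i,1,y)$, and otherwise stays. The same notation applies to action two. The rule is symmetric:
$$\tau_{-i}=1-\tau_i,\qquad f^{\pm}(-i,2,y)=f^{\mp}(i,1,y).$$
Finite rules are included by making distant states unreachable.

A ladder rule

- is *ordered* if $\tau_i$ is nondecreasing in $i$;
- is *reinforcing* if $f^+(i,1,y)$ is nondecreasing and $f^-(i,1,y)$ is nonincreasing in $y$ for all $i$;
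- has *linear transitions* if $f^+(i,1,y)=\alpha_iy$ and $f^-(i,1,y)=\gamma_i(1-y)$ with $\alpha_i,\gamma_i\in[0,1]$.

Linear transitions are reinforcing. Schlag's linear reinforcement rules are the ordered ladder rules with linear transitions.

Let $E\pi(n)$ be the ex-ante expected payoff in round $n$. A rule is *maximizing* if $E\pi(n)\to\max\{\pi_1,\pi_2\}$ in every decision. It is *ex-ante improving* for the discount factor $\delta<1$ if $\sum_{j\ge0}\delta^jE\pi(n+j)$ is nondecreasing in $n$ in every decision.

We call $T=1/(1-\delta)$ the *horizon* and, when measuring regret, assume $T\ge2$. *Regret* and *worst-case regret* are
$$R_T(D)=\sum_{n\ge1}\delta^{n-1}\bigl(\max\{\pi_1,\pi_2\}-E\pi(n)\bigr),\qquad W_T=\sup_DR_T(D).$$
It helps to imagine that play stops after an independent round $N$ with $\Pr(N=n)=(1-\delta)\delta^{n-1}$, so that $EN=T$. Then $R_T$ is $|\Delta|$ times the expected number of choices of the worse action up to round $N$. It is also $T|\Delta|$ times the probability of choosing the worse action in round $N$.

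### 2.1 Some Benchmarks

Let $\bar R_n$ be undiscounted regret over $n$ rounds. Then $\bar R_{\lfloor T\rfloor}/e\le R_T=E\bar R_N$, so the exponents below are the same with and without discounting.

Every rule satisfies $W_T\ge c\sqrt T$ for an absolute constant $c>0$ (Vogel, 1960; Auer et al., 2002). The anytime KL-UCB-Switch rule of Garivier et al. (2022) has $\bar R_n\le1+44\sqrt{2n}$ in all decisions and $\bar R_n=O(\log n)$ in each. Every maximizing rule, including those in Proposition 10 of Schlag (2001), has $R_T(D)=o(T)$ in each decision.

## 3 The Frontier

A rule *attains* $(a,b)$ if, for every $\varepsilon>0$, we have $R_T(D)=O(T^{a+\varepsilon})$ in each decision $D$ and $W_T=O(T^{b+\varepsilon})$. The first constant may depend on $D$ in any way.

**Proposition 1** *Let $0<a\le b<1$ and $b\ge1/2$.*

*(i) Some ordered ladder rule attains $(a,b)$ if and only if $b\ge1/(1+a)$. It can then be chosen as a linear reinforcement rule that is maximizing and ex-ante improving for every $\delta<1$.*

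*(ii) Some reinforcing ladder rule attains $(a,b)$ if and only if $b\ge1-a$. It can then be chosen with linear transitions.*

*(iii) Some ladder rule attains $(a,b)$ if and only if $b\ge(1-2a)/(1-a)$.*

The three conditions say that $b/(1-b)$ is at least $1/a$, $1/a-1$ and $1/a-2$ respectively.

**Proof.** Necessity follows from Proposition 6, applied with $a+\varepsilon$ for small $\varepsilon>0$. Sufficiency in (i) follows from Propositions 3(i) and 4. For (ii) use Proposition 3(ii) with parameter $\min\{a,1/2\}$. For (iii) use Proposition 5 with parameter $\min\{a,1/3\}$. ∎

**Corollary 2** *(i) If a ladder rule has $R_T(D)=O(T^\varepsilon)$ for all $D$ and all $\varepsilon>0$, then $W_T=T^{1-o(1)}$.*

*(ii) Let $b_0=(\sqrt5-1)/2$. Some linear reinforcement rule has $W_T=O(T^{b_0})$. No ordered ladder rule has $W_T=o(T^{b_0})$.*

*(iii) Some ladder rule with linear transitions has $W_T=O(\sqrt T)$.*

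**Proof.** For (i) let $a$ tend to zero in Proposition 6(iii). For (ii) apply Propositions 3(i) and 6(i) with $a=b_0=1/(1+b_0)$, using $R_T(D)\le W_T$. For (iii) take $a=1/2$ in Proposition 3(ii). ∎

## 4 Rules on the Frontier

### 4.1 A Common Form

All our rules start in state $0$. For $i\ge0$ give state $i$ a weight $m_i>0$. Give the link between $i$ and $i+1$ a resistance $r_i\ge1$ and slopes $s_i,s_i'\in[-1,1]$. Let $\underline r_i=\min\{r_{i-1},r_i\}$, where $r_{-1}=r_0$. We require $m_i\underline r_i\ge4$, with equality at $i=0$.

The choice probabilities, and the overall probabilities $u_i$ and $d_i$ of moving up and down from state $i$, are
$$1-\tau_i=\frac2{m_i\underline r_i},\qquad u_i=\frac{1+s_i\Delta}{m_ir_i},\qquad d_{i+1}=\frac{1-s_i'\Delta}{m_{i+1}r_i}\qquad(i\ge0).$$
Symmetry determines the rest.

To make a move from state $i$ with overall probability $(1+s\Delta)/(m_ir)$, make it after payoff $y$ with probability
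$$\frac{1/2+s(y-1/2)}{\tau_im_ir}\ \text{ following action one},\qquad \frac{1/2-s(y-1/2)}{(1-\tau_i)m_ir}\ \text{ following action two}.$$
These numbers lie in $[0,1/2]$, so we obtain a ladder rule. If all $s_i=s_i'=1$, it has linear transitions.

By symmetry it suffices to consider $\Delta>0$. Put
$$g_i(\Delta)=\prod_{0\le j<i}\frac{1+s_j\Delta}{1-s_j'\Delta},\qquad V_i=\sum_{j\ge i}\frac{r_j}{g_j(\Delta)(1+s_j\Delta)}.$$
The state is a reversible chain, with weight $m_ig_i(\Delta)$ at $i$ and $m_ig_i(-\Delta)$ at $-i$. In our rules $V_0$ is finite, while the corresponding sum for $-\Delta$ diverges. The standard network formulas (Lyons and Peres, 2016, Chapter 2) then show that the state tends to $+\infty$. They also show that, without stopping, the expected number of rounds spent in $i$ is $m_ig_i(\Delta)V_i$, and the expected number spent in $-i$ is $m_ig_i(-\Delta)V_0$.

Let $\hat X$ be the highest state reached by round $N$. Count every round in a nonpositive state as a mistake. For a positive state reached by round $N$, count the mistakes in all its visits, including those after round $N$. This gives
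$$R_T\le\Delta V_0\sum_{i\ge0}m_ig_i(-\Delta)+E\sum_{i=1}^{\hat X}\chi_i,\qquad\text{where }\ \chi_i=\frac{2\Delta g_i(\Delta)V_i}{\underline r_i}.\tag{1}$$

We also need an elementary estimate. If $y_j\ge0$ and $\sum_{j<n}y_j\le Cn^\kappa$ for all $n\ge1$, then
$$\sum_{j\ge0}y_je^{-\Delta(j-x)^+}\le C'(x+1/\Delta)^\kappa\qquad(x\ge0,\ 0<\Delta<1).\tag{2}$$
To see this, split the sum into blocks of length $\lceil x+1/\Delta\rceil$. On block $l=0,1,\dots$ the exponential is at most $e^{-l}$.

### 4.2 Linear Transitions

In the next two rules all slopes equal one.

The *Growing Inertia Rule* has $r_i=1$ and $m_i=4(1+i)^{1/a-1}$. It is a linear reinforcement rule. In fact it is the rule of Schlag's Proposition 10(ii), with a particular choice of $\tau$ and all switching probabilities halved.

The *Rest Stop Rule* has
$$r_{\ell-1}=r_\ell=\ell,\qquad m_\ell=4\ell^{1/a-1}\qquad\text{for }\ell=4,8,16,\dots,$$
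and otherwise $r_i=1$ and $m_i=4$. The individual tosses a fair coin except in the states $\pm\ell$, where he uses one action for about $\ell^{1/a}$ rounds. These states are hard to enter. When the actions are almost equally good, he therefore rarely interrupts his experiments to rest.

**Proposition 3** *The following hold for $\Delta\ne0$, with $C$ depending only on $a$.*

*(i) For $0<a<1$ the Growing Inertia Rule has $R_T\le C(T^a+|\Delta|^{-1/a})$ and $W_T\le C(T^a+T^{1/(1+a)})$.*

*(ii) For $0<a\le1/2$ the Rest Stop Rule has $R_T\le C(T^a+|\Delta|^{1-1/a})$ and $W_T\le CT^{1-a}$.*

**Proof.** Let $\kappa=1/a$ in (i) and $\kappa=1/a-1$ in (ii), so $\kappa\ge1$. Both rules satisfy
$$\sum_{j<n}r_j\le Cn,\qquad\sum_{j<n}m_j\le Cn^\kappa,\qquad\sum_{j<n}m_j\underline r_j\ge cn^{1/a}.$$
Let $\beta=(1+\Delta)/(1-\Delta)$. Then $g_i(\pm\Delta)=\beta^{\pm i}$, $\beta\ge e^{2\Delta}$ and $\Delta\sum_{i\ge0}\beta^{-i}\le1$. By (2), $\Delta V_0\le C$ and the first term of (1) is at most $C\Delta^{-\kappa}$. Also by (2),
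$$\sum_{i=1}^x\chi_i\le2\sum_jr_j\,\Delta\sum_{i\le\min\{j,x\}}\beta^{i-j}\le2\sum_jr_j\beta^{-(j-x)^+}\le C(x+1/\Delta).$$

To reach $x$, the rule must leave each of the states $0,\dots,x-1$ before play stops. Let $\lambda=(1-\delta)/\delta\ge1/T$. On its first visit to $i$, the rule leaves in time with probability
$$\frac{u_i+d_i}{\lambda+u_i+d_i}\le\frac1{1+\lambda m_i\underline r_i/2}.$$
Multiplying these bounds gives $\Pr(\hat X\ge x)\le\min\{1,CTx^{-1/a}\}$, so $E\hat X\le CT^a$. Hence (1) yields $R_T\le C(T^a+\Delta^{-\kappa})$.

When $\Delta\le T^{-1/(1+\kappa)}$, use $R_T\le T\Delta$ instead. Together the two bounds give $W_T\le C(T^a+T^{\kappa/(1+\kappa)})$. ∎

**Proposition 4** *The Growing Inertia Rule is maximizing, and it is ex-ante improving for every $\delta<1$.*

**Proof.** Let $\Delta>0$. The state $X_n$ in round $n$ tends to $+\infty$ and $\tau_i\to1$, so the rule is maximizing.

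In every state $u_i=(1+\Delta)/m_{|i|}$ and $d_i=(1-\Delta)/m_{|i|}$. Reflecting paths gives $\Pr(X_n=i)=\beta^i\Pr(X_n=-i)$. Put $\vartheta_i=(\beta^i-1)/(\beta^i+1)$. The distribution of $|X_n|$ then evolves like that of a chain which moves from $i\ge1$ to $i\pm1$ with probability $(1\pm\Delta\vartheta_i)/m_i$, and from $0$ to $1$ with probability $1/2$.

All these probabilities are at most $1/2$, so this chain preserves stochastic order. It starts in its lowest state, so $|X_n|$ is stochastically increasing in $n$. Finally,
$$E\tau_{X_n}=\tfrac12+E\bigl[(\tau_{|X_n|}-\tfrac12)\vartheta_{|X_n|}\bigr],$$
and $(\tau_i-1/2)\vartheta_i$ increases with $i\ge0$. Thus $E\pi(n)$ is nondecreasing, which gives the claim for every $\delta$. ∎

### 4.3 Giving Up Reinforcement

One can do better by letting some states respond to payoffs in the wrong direction. We place each rest stop in a well that is flat when $\Delta=0$ and deep in any fixed decision with $\Delta\ne0$. Rests are then repeated many times when there is a clear difference between the actions.

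**Proposition 5** *For $0<a\le1/3$, some ladder rule with transitions affine in payoffs attains $\bigl(a,(1-2a)/(1-a)\bigr)$.*

The proof is in the appendix.

## 5 Lower Bounds

**Proposition 6** *Let $0<a<1$, and consider a ladder rule with $R_T(D)=O(T^a)$ in each decision $D$. There is $c>0$ such that, for all large $T$,*

*(i) $W_T\ge cT^{1/(1+a)}$ if the rule is ordered;*

*(ii) $W_T\ge cT^{1-a}$ if the rule is reinforcing;*

*(iii) $W_T\ge cT^{(1-2a)/(1-a)}/\log T$ in all cases.*

### 5.1 The Stopped Chain

In the decision $(p,q)$, actions one and two pay $1$ with probabilities $p$ and $q$, and otherwise pay $0$. We only use $p,q\in[1/4,3/4]$.

Let $X$ be the state in round $N$ and let $\mu$ be its distribution. Let $z=E\tau_X$ be the probability of action one in that round, and put $\lambda=1/(T-1)\in[1/T,1]$. If rounds without a change are ignored, the process stops, moves up or moves down with probabilities proportional to $\lambda$, $u_i$ and $d_i$. This description defines $\mu$ and $z$ for any numbers $u_i,d_i\in[0,1]$. We may therefore combine transition probabilities taken from different decisions.

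For $i\ge1$, let $k_i$ be the probability, starting in $i$, of stopping before moving below $i$. Define
$$\theta_i=1-k_i,\qquad w_i=\frac{u_ik_{i+1}}{\lambda+u_ik_{i+1}},\qquad h_i=w_1\cdots w_{i-1},$$
with $h_1=1$. Conditioning on the first move gives
$$\frac{\theta_i}{k_i}=\frac{d_i}{\lambda+u_ik_{i+1}}.\tag{3}$$
In particular $k_i\ge1/T$. Moreover $k_i$, $w_i$ and $h_i$ weakly increase when the $u_j$ increase and the $d_j$ decrease. To see this, impose $k_n=1$, use (3) backwards, and let $n\to\infty$.

The expected numbers of upward and downward moves from $i$ are $\mu_iu_i/\lambda$ and $\mu_id_i/\lambda$. For a state $i\ge0$, we have $X>i$ exactly when some upward move from $i$ is followed by no return. Hence $\mu(X>i)=\mu_iu_ik_{i+1}/\lambda$. With (3) this gives, for $i\ge1$,
$$\mu(X\ge i)=h_i\,\mu(X\ge1),\qquad\mu(X\ge i)\,w_i=\frac{\mu_iu_ik_{i+1}}\lambda,\qquad\mu(X\ge i)\,\theta_i=\frac{\mu_id_ik_i}\lambda.\tag{4}$$

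Given $p$, a star marks quantities computed in the *reference decision* $(p,1/4)$ with a second horizon $t\ge2$. Let $\sigma_i$ be the fraction of $u_i^*$ that comes from choosing action two, and let $\sigma_i'$ be the corresponding fraction of $d_i^*$. We set $0/0=0$. Then
$$\sigma_iu_i^*+\sigma_i'd_i^*\le1-\tau_i.\tag{5}$$

The part of $u_i$ that comes from action two is a nonnegative combination of $q$ and $1-q$. So $|\partial u_i/\partial q|\le4\sigma_iu_i^*$ and $u_i^*/3\le u_i\le3u_i^*$. The same holds for $d_i$. For transitions that have positive probability we obtain
$$\Bigl|\frac{\partial\log u_i}{\partial q}\Bigr|\le12\sigma_i,\quad\Bigl|\frac{\partial\log d_i}{\partial q}\Bigr|\le12\sigma_i',\quad\Bigl|\log\frac{u_i}{u_i^*}\Bigr|\le6\sigma_i,\quad\Bigl|\log\frac{d_i}{d_i^*}\Bigr|\le6\sigma_i'.\tag{6}$$

### 5.2 Three Lemmas

In the first two lemmas, the transitions from each positive state $i$ are those of a decision $(p,q_i)$, where $q_i$ may depend on $i$. The first lemma bounds how strongly behavior responds to action two.

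**Lemma 7** *If a common value $q$ is varied in a set $A$ of positive states, then*
$$\Bigl|\frac{dz}{dq}\Bigr|\le12\sum_{i\in A}h_i(w_i\sigma_i+\theta_i\sigma_i').$$
*If $q$ is varied only in $u_0$, then $|dz/dq|\le12$.*

**Proof.** Let $Q$ be the generator with rates $u_i$ and $d_i$. It is a bounded operator on bounded sequences and is affine in $q$. The value of $z$ when starting in $i$ is $F_i$, where $F=\lambda(\lambda-Q)^{-1}\tau$. Differentiating the inverse gives
$$\frac{dz}{dq}=\frac1\lambda\sum_i\mu_i\Bigl[\frac{du_i}{dq}(F_{i+1}-F_i)+\frac{dd_i}{dq}(F_{i-1}-F_i)\Bigr],$$
where $i-1$ denotes the lower neighbor of $i$. For $i\ge1$, $F_i$ equals $\theta_iF_{i-1}$ plus $k_i$ times a number in $[0,1]$. Hence $|F_i-F_{i-1}|\le k_i$, and (4) and (6) give the first claim. The second follows from $\mu_0u_0k_1/\lambda=\mu(X\ge1)\le1$. ∎

The next lemma is the central step. It charges responsiveness to mistakes made in the reference decision. The factor $\theta_i$ on its left side has no star, and it can be far larger than $\theta_i^*$.

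**Lemma 8** *If $\mu^*(X\ge1)\ge1/4$, then for all horizons $t,T\ge2$,*
$$\sum_{i\ge1}h_i^*(w_i^*\sigma_i+\theta_i\sigma_i')\le28e^7\,t(1-z^*)+\log T.$$

**Proof.** Put
$$\xi_i=\max\{0,\log(k_i^*/k_i)\}\le\log T,\qquad Z_i=w_i^*(6\sigma_i+\xi_{i+1})+(1-w_i^*)\log T.$$
We first show that
$$\theta_i\sigma_i'\le Z_i-\xi_i+7e^7\theta_i^*\sigma_i'.\tag{7}$$
If $d_i^*=0$, then $\theta_i=\xi_i=0$ and (7) holds. Otherwise, by (6), $\lambda/\lambda^*\ge1/T$ and convexity,
$$\frac{\lambda+u_ik_{i+1}}{\lambda^*+u_i^*k_{i+1}^*}\ge\frac{1-w_i^*}T+w_i^*e^{-6\sigma_i-\xi_{i+1}}\ge e^{-Z_i}.$$
With $L=6\sigma_i'+Z_i\ge0$, equations (3) and (6) therefore give
$$\theta_i/k_i\le e^L\,\theta_i^*/k_i^*.\tag{8}$$

Suppose $\theta_i>e^7\theta_i^*$. Then $k_i<k_i^*$, and (8) implies $7+\xi_i\le L\le6+Z_i$. So $Z_i-\xi_i\ge1$, which proves (7).

Suppose instead $\theta_i\le e^7\theta_i^*$. By (8) and convexity,
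$$\frac{k_i}{k_i^*}=k_i\Bigl(1+\frac{\theta_i^*}{k_i^*}\Bigr)\ge k_i+\theta_ie^{-L}\ge e^{-\theta_iL}.$$
Thus $\xi_i\le\theta_iL\le6\theta_i\sigma_i'+Z_i$. It follows that $\theta_i\sigma_i'\le Z_i-\xi_i+7\theta_i\sigma_i'$, which again proves (7).

Multiply (7) by $h_i^*$ and sum over $i$. Since $h_i^*w_i^*=h_{i+1}^*$ and $h_i^*\to0$, the terms in $\xi$ telescope to $-\xi_1\le0$. The terms in $\log T$ sum to $\log T$. The left side of the lemma is therefore at most
$$7e^7\sum_{i\ge1}h_i^*(w_i^*\sigma_i+\theta_i^*\sigma_i')+\log T.$$
By (4), (5) and $\mu^*(X\ge1)\ge1/4$, this sum is at most $4t\sum_i\mu_i^*(1-\tau_i)=4t(1-z^*)$. ∎

A rule might still try to learn by measuring action one in positive states and action two in negative states. The last lemma limits this possibility. The *upper half* of a chain consists of the transitions from positive states, together with the move from $0$ to $1$ if state $0$ exists. The *lower half* consists of the remaining transitions.

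**Lemma 9** *Let $D_1,\dots,D_{J+1}$ be decisions, where $J\ge4\log(1+3T)$. Form a chain whose upper half is taken from $D_j$ and whose lower half is the mirror image of the upper half under $D_{j+1}$. Let $z_j$ be its value of $z$. Then $z_j\ge1/4$ for some $j\le J$.*

**Proof.** For an upper half put $G=\sum_{i\ge1}(h_i-h_{i+1})(2\tau_i-1)\in[-1,1]$, and define
$$(Y,M)=\begin{cases}\bigl(\lambda/2+u_0k_1,\ u_0k_1G\bigr)&\text{if state }0\text{ exists},\\[2pt]\bigl(k_1/(2-k_1),\ k_1G/(2-k_1)\bigr)&\text{otherwise.}\end{cases}$$
Let $Y_j$ and $M_j$ be the values under $D_j$. Then
$$2z_j-1=\frac{M_j-M_{j+1}}{Y_j+Y_{j+1}}.\tag{9}$$
If state $0$ exists, (9) follows from $\mu(X\ge1)=\mu_0u_0k_1/\lambda$, its mirror image, and $\tau_0=1/2$. Otherwise let $k$ and $k'$ be the two values of $k_1$. The probability of ending in a positive state is $k/(k+k'-kk')$ when starting in $1$, and $1-k'$ times this when starting in $-1$. The average is $Y_j/(Y_j+Y_{j+1})$, which gives (9).

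In both cases $|M_j|\le Y_j$ and $1/(2T)\le Y_j\le3/2$. Suppose all $z_j<1/4$. Then $M_{j+1}-M_j>(Y_j+Y_{j+1})/2$. For $y\in[M_j,M_{j+1}]$ we have $|y|+1/(2T)\le Y_j+Y_{j+1}$. Consequently
$$\frac J2<\sum_{j=1}^J\int_{M_j}^{M_{j+1}}\frac{dy}{|y|+1/(2T)}\le\int_{-3/2}^{3/2}\frac{dy}{|y|+1/(2T)}=2\log(1+3T),$$
a contradiction. ∎

### 5.3 Proof of Proposition 6

*Uniformity.* The function $p\mapsto R_t(p,1/4)$ is continuous. For $C=1,2,\dots$, the sets
$$\{p\in[1/2,3/4]:R_t(p,1/4)\le Ct^a\text{ for all }t\ge2\}$$
are therefore closed, and by assumption they cover $[1/2,3/4]$. By Baire's theorem one of them contains an interval $I$ of positive length. Hence
$$1-z^*\le Ct^{a-1}\qquad(p\in I,\ t\ge2).\tag{10}$$

In cases (i), (ii) and (iii) respectively, choose
$$t=T^{1/(1+a)},\qquad t=T,\qquad t=(KT)^{1/(1-a)}.$$
Put $\rho=\varepsilon t^{-a}$ and $J=\lceil4\log(1+3T)\rceil$. The large constant $K\ge2$ and the small constant $\varepsilon>0$ are fixed below. Constants $C$ do not depend on $K$, $\varepsilon$ or $T$. We take $T$ so large that $\log T\le t^a$ and $1-z^*\le1/4$ on $I$.

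*Orientation.* If state $0$ exists, then $\mu_0^*\le2(1-z^*)\le1/2$. So for each $p\in I$, the positive or the negative states have $\mu^*$-probability at least $1/4$.

For an ordered rule this holds for the positive states, because $\tau_i\le1/2$ for $i\le0$. It also holds for the positive states of a reinforcing rule. Indeed $u_0$ and $k_1$ are at least as large under $(p,1/4)$ as under $(1/4,p)$, so by the formulas in the proof of Lemma 9 the positive side is at least as likely as the negative side. In cases (i) and (ii), take points $p_0<\dots<p_{J+1}$ in $I$ with spacing $\rho/2$. They fit because $J\rho\to0$.

In case (iii), take $2J+4$ points in $I$ with spacing $\rho/(2J+4)$. For at least $J+2$ of them the same side has probability at least $1/4$. Call such points $p_0<\dots<p_{J+1}$. Renaming state $i$ as $-i$ gives a ladder rule with the same behavior, so we may assume that this side is the positive one.

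In all cases $p_{j+1}-p_{j-1}\le\rho$, and Lemma 8 applies at each $p_j$. By (10) its bound is at most $Ct^a$.

*The bad decision.* Apply Lemma 9 to $D_j=(p_j,p_{j-1})$ and fix $j$ with $z_j\ge1/4$. Put $p=p_j$ and consider the decision $(p_j,p_{j+1})$, in which action one is worse. By symmetry, its lower half is the mirror image of the upper half under $D_{j+1}$. So we obtain the chain that defines $z_j$ by lowering $q$ from $p_{j+1}$ to $p_{j-1}$ in the upper half.

We claim that this changes $z$ by at most $1/8$. It then follows that
$$W_T\ge R_T(p_j,p_{j+1})\ge T(p_{j+1}-p_j)/8.$$
This is at least $T\rho/16$ in (i) and (ii), and at least $T\rho/(16J+32)$ in (iii). These are the asserted bounds.

*The claim for reinforcing rules.* Here $t=T$ and $q\ge1/4$, so $u_i\le u_i^*$ and $d_i\ge d_i^*$. Thus $w_i\le w_i^*$ and $h_i\le h_i^*$. By Lemmas 7 and 8, $z$ changes by at most $C\rho t^a=C\varepsilon$. This suffices for small $\varepsilon$.

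*Splitting the ladder.* In the other two cases, let $x$ be the largest index with $h_x^*\ge1/2$. Then
$$\mu^*(1\le X\le x)\ge1/8.\tag{11}$$
We lower $q$ first in the states $i\ge x$, and then in the rest of the upper half. For $i<x$ we have $h_i\le2h_i^*$ and $h_iw_i\le2h_i^*w_i^*$. By Lemmas 7 and 8 the second step changes $z$ by at most $C\varepsilon$, which is at most $1/16$ for small $\varepsilon$. It remains to bound the effect of the first step by $1/16$.

*The first step for ordered rules.* By (11), $1-z^*\ge(1-\tau_x)/8$. So $1-\tau_i\le Ct^{a-1}$ for all $i\ge x$. The expected number of choices of action two in these states up to round $N$ is therefore at most $CTt^{a-1}=Ct^{2a}$.

Only the payoffs of these choices have their distribution altered, and each contributes relative entropy at most $6\rho^2$. By the chain rule, the relative entropy between the two distributions of stopped histories is at most $C\varepsilon^2$. By Pinsker's inequality $z$ changes by at most $C\varepsilon$, as required.

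*The first step in general.* Let $\phi_i$ be the probability, starting in $i$ with horizon $T$, that action two is chosen at least once up to round $N$. It depends on $p$ but not on the payoffs of action two. We show that some $\phi_i$ with $1\le i\le x$ is small.

In the reference decision, let $X_n$ be the state and $\eta_n$ the probability of action two in round $n$. By the Markov property,
$$E^*\phi_{X_n}\le\sum_{l\ge0}\delta^l\eta_{n+l}.$$
Average over $n$ with weights $(1-\delta_*)\delta_*^{n-1}$, where $\delta_*=1-1/t$. Using (11), $t\ge2T$ and (10), we get
$$\frac18\min_{1\le i\le x}\phi_i\le E^*\phi_X\le(1-z^*)\sum_{l\ge0}(\delta/\delta_*)^l\le2T(1-z^*)\le\frac CK.$$
Choose $K$ so large that $\phi_i\le1/16$ for some $1\le i\le x$.

The processes before and after the first step can be coupled until action two is chosen in a state at or above $x$. This requires reaching $i$ and choosing action two then or later, before play stops. Its probability is at most $\phi_i\le1/16$. ∎

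## 6 Conclusion

Symmetric rules that move between neighboring states can find the better of two actions in every decision, and their expected payoffs can increase from round to round. However, one such rule cannot approach both the optimal regret in each decision and the optimal worst-case regret. Proposition 1 shows how much of the loss is due to monotone choice probabilities, how much to reinforcement, and how much remains when both are dropped.

The closest work is Schlag (2001), which supplies the class of rules, the ex-ante criterion and the form of the Growing Inertia Rule. It gives no rates for maximizing rules. Cover and Hellman (1970) find the best long-run performance with a fixed finite memory. States that are left only rarely play a central role there and in Wilson (2014), and our rest stops borrow this device. Our lower bounds allow infinitely many states and restrict only how they are connected.

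Lamberton, Pagès and Tarrès (2004) study when reward-inaction learning with decreasing steps finds the better action. Gadat, Panloup and Saadane (2018) obtain $O(\sqrt T)$ worst-case regret for a penalized version, whose step sizes depend on the number of the round. The Rest Stop Rule obtains this order without such a clock. The entropy step in Section 5.3 is the standard one for bandit lower bounds (Auer et al., 2002). The passage to $|X_n|$ in Proposition 4 is a discrete version of a fact about Brownian motion with drift (Rogers and Pitman, 1981).

We have not treated asymmetric rules, rules tuned to a known discount factor, or more than two actions. We also leave open whether ex-ante improving rules can attain the second and third frontiers.

## A Proof of Proposition 5

We need wells whose depth is nearly the same in all fixed decisions with $\Delta\ne0$. Call $(1+s\Delta)^{\pm1}$ with $|s|\le1/2$ a *factor*. Each factor is the ratio $(1+s_i\Delta)/(1-s_i'\Delta)$ of a link whose slopes are at most $1/2$ in absolute value. Each factor $\psi$ satisfies $|\log\psi(\Delta)|\le|\Delta|$.

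**Lemma 10** *For large $\ell$ there are factors $\psi_1,\dots,\psi_n$, with $1\le n\le\log^2\ell$, that have the following properties as $\ell\to\infty$. All partial products lie between $\ell^{-o(1)}$ and $\ell^{1+o(1)}$, uniformly in $\Delta\in[-1,1]$. For each fixed $\Delta\ne0$, the full product is $\ell^{1+o(1)}$.*

**Proof.** Consider the closed span in $C[-1,1]$ of the functions $\log(1+s\Delta)$ with $|s|\le1/2$. Differentiating in $s$ at zero shows that it contains all positive powers of $\Delta$. By the Weierstrass theorem it contains all continuous functions that vanish at zero.

Approximate with rational coefficients and clear denominators. For each $j\ge2$ this gives an integer $A_j\ge1$ and a product $\Psi_j$ of $N_j$ factors such that
$$\bigl|A_j^{-1}\log\Psi_j(\Delta)-\min\{1,j|\Delta|\}\bigr|\le1/j\qquad\text{on }[-1,1].$$
Let $j=j(\ell)$ tend to infinity so slowly that $A_j,N_j\le\sqrt{\log\ell}$. List the factors of $\Psi_j$ and repeat the list $\lfloor(\log\ell)/A_j\rfloor$ times.

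After any number of complete copies, the logarithm of the product lies between $-(\log\ell)/j$ and $(1+1/j)\log\ell$. An incomplete copy changes it by at most $\sqrt{\log\ell}$. For fixed $\Delta\ne0$ we eventually have $j|\Delta|\ge1$, so the logarithm of the full product is $(1+o(1))\log\ell$. ∎

**Proof.** (of Proposition 5) Let $\kappa=1/a-2\ge1$. We use the form of Section 4.1.

*The rule.* For each power of two $\ell\ge\ell_0$, place a well on the states $\ell,\dots,\ell+2n$, with $n$ as in Lemma 10. Its links have resistance $\ell$ and carry, in order, the factors
$$\psi_1,\dots,\psi_n,\ 1/\psi_n,\dots,1/\psi_1.$$
The middle state $\ell+n$ has weight $4\ell^\kappa$, and the other interior states have weight $4/\ell$. All remaining states have weight $4$. All remaining links are *ordinary*, with $r_i=s_i=s_i'=1$. The condition $m_i\underline r_i\ge4$ holds everywhere.

Let $\nu(i)$ be the number of ordinary links between $0$ and $i$. Choose $\ell_0$ so large that $n\le\ell/4$ for each well and $\nu(i)\ge i/2$ for all $i\ge0$.

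Let $\Delta>0$ and $\beta=(1+\Delta)/(1-\Delta)$. Then $g_i(\Delta)=\beta^{\nu(i)}\omega_i$, where $\omega_i$ is a partial product from Lemma 10 inside a well and equals one elsewhere. The bound $|\log\psi|\le|\Delta|$ also gives $g_i(-\Delta)\le e^{-\Delta i/2}$.

*Regret in terms of the highest state.* Fix a small $\varepsilon>0$, on which constants may now depend. Uniformly in $\Delta$,
$$\frac1{\omega_i}+\frac{\omega_i}{\underline r_i}\le C(1+i)^\varepsilon,\qquad\sum_{j<x}r_j\le Cx^{1+\varepsilon},\qquad\sum_{j<x}m_j\le Cx^\kappa.$$
Moreover $\nu$ takes each value at most $Cx^\varepsilon$ times on $[0,x]$.

Since $1+s_j\Delta\ge1/2$, we have $V_i\le C\sum_{j\ge i}(1+j)^\varepsilon r_j\beta^{-\nu(j)}$. By (2), $\Delta V_0\le C\Delta^{-2\varepsilon}$, and the first term of (1) is at most $C\Delta^{-\kappa-2\varepsilon}$. Using $\nu(j)-\nu(x)\ge j/2-x$ and (2) again,
$$\begin{aligned}\sum_{i=1}^x\chi_i&\le Cx^\varepsilon\sum_j(1+j)^\varepsilon r_j\,\Delta\sum_{1\le i\le\min\{j,x\}}\beta^{\nu(i)-\nu(j)}\\&\le Cx^{2\varepsilon}\sum_j(1+j)^\varepsilon r_je^{-\Delta(j-2x)^+}\le C(x+1/\Delta)^{1+4\varepsilon}.\end{aligned}$$
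So (1) gives
$$R_T\le C\bigl(\Delta^{-\kappa-4\varepsilon}+E\hat X^{1+4\varepsilon}\bigr).\tag{12}$$

Suppose that the probability of reaching the upper end of well $\ell$ by round $N$ is at most $CT\ell^{-\zeta}$, where $\zeta>1+4\varepsilon$. Every large $x$ lies above a well with $\ell\ge x/4$. Hence $\Pr(\hat X\ge x)\le\min\{1,CTx^{-\zeta}\}$, and so
$$E\hat X^{1+4\varepsilon}\le CT^{(1+4\varepsilon)/\zeta}.\tag{13}$$

*The worst case.* In each round the middle state of well $\ell$ is left with probability at most $\ell^{-\kappa-1}$. Since $EN=T$, (13) holds uniformly in $\Delta$ with $\zeta=\kappa+1$. Use (12) when $\Delta>T^{-1/(\kappa+1)}$ and $R_T\le T\Delta$ otherwise. As $\kappa\ge1$, this gives
$$W_T\le CT^{(\kappa+4\varepsilon)/(\kappa+1)},\qquad\text{where }\ \frac\kappa{\kappa+1}=\frac{1-2a}{1-a}.$$

*A fixed decision.* Fix $\Delta>0$, and let $v=\ell+n$ and $v'=\ell+2n$. From a round spent in $v$, the unstopped chain reaches $v'$ without another round in $v$ with probability
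$$\frac1{m_vg_v(\Delta)(V_v-V_{v'})},$$
by the gambler's ruin formula. The last link of the well alone gives $V_v-V_{v'}\ge\ell/(2g_{v'}(\Delta))$. By Lemma 10, $g_v(\Delta)/g_{v'}(\Delta)=\ell^{1+o(1)}$. The probability is therefore at most $\ell^{-\kappa-2+o(1)}=\ell^{-1/a+o(1)}$.

A union bound over the rounds up to $N$ now shows that (13) holds with $\zeta=1/a-\varepsilon$ and a constant that depends on $\Delta$. By (12),
$$R_T=O\bigl(T^{(1+4\varepsilon)/(1/a-\varepsilon)}\bigr).$$
The rule does not depend on $\varepsilon$, so letting $\varepsilon$ tend to zero completes the proof. ∎
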